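# Spectral Separation Forces Latent Variables: A Converse to the Product Manifold Model on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-filtering methods for two-class feature selection rest on one pattern: two Laplacian eigenvectors, one from each class, either coincide or are orthogonal. This pattern has been derived from a product manifold model, in which independent shared and class-specific latent variables are assumed to exist. We prove that the pattern itself produces the latent variables. Let the features of each class be uniform on a closed connected Riemannian manifold, with an arbitrary joint law. The eigenfunctions can be chosen pairwise equal (with equal eigenvalues) or orthogonal if and only if both manifolds are manifold submetries with basic mean curvature over one base, and the classes are conditionally independent over that base. The features are then smooth functions of three independent latent variables, although neither manifold need be a product. For real-analytic metrics, far fewer coincidences force the common base. If a family of shared eigenfunctions has functional rank $k$, then $k(k+3)/2$ members in general position suffice. So does any counting function that is not $O(\lambda^{(k-1)/2})$, and this exponent is sharp. Finally, under the full pattern and given consistent geodesic distances, a single minimization recovers the entire class-specific variable.

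## 1 Introduction

When a dataset has many features and few samples, one can treat the features as the data points. Each class then defines its own graph on the same vertices, and the task is to tell common structure from structure that belongs to one class. ELVES (Anonymous) selects features in this way, with graph filters of the kind introduced by Yoffe et al. (2024). Its analysis assumes that the two classes lie on Riemannian products $\mathcal M_a\times\mathcal M_s$ and $\mathcal M_b\times\mathcal M_s$, with independent coordinates. Its Lemma 4 deduces that eigenvectors of the two graphs are asymptotically equal or orthogonal. Both its shared structure operator and its filter rely on this conclusion.

Applications need the opposite implication. The latent variables are never observed, and their existence is inferred from the eigenvectors. This raises two questions. Does the spectral pattern imply that latent variables exist? Which geometries, besides products, have it?

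Earlier work bears on these questions from three directions.

(i) *Operator-based work* combines or filters diffusion operators under a postulated latent model (Lederman & Talmon, 2018; Talmon & Wu, 2019; Zhang et al., 2021; Yoffe et al., 2024), or modifies two graphs until their Laplacians commute (Bronstein et al., 2013).

(ii) *Identifiability-based work* postulates a generative model and shows that its shared and private components can be recovered (Timilsina et al., 2026; Benhamza et al., 2026).

(iii) *Geometry-based work* relates fibrations to the Laplacian. Watson (1973), Park & Richardson (1996) and Lytchak & Radeschi (2018) start from a given smooth map or foliation. The closest result to ours is that of Mendes & Radeschi (2020), who construct a manifold submetry of the round sphere from a maximal algebra of polynomials preserved by the Laplacian. Lin et al. (2025) extend this correspondence to compact normal homogeneous spaces.

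Our setting provides no map to start from, no symmetry and no polynomials. We use Egorov's theorem in their place. It turns commutation with the Laplacian into an exact law for transporting conditional measures along geodesics, which remains valid beyond focal points.

The paper makes three contributions. Each concerns closed connected manifolds with uniform sampling.

1. We classify all joint laws with the spectral pattern, and construct their independent latent variables (Theorem 1). The main step classifies the σ-algebras that are preserved by the heat semigroup of an arbitrary smooth metric (Theorem 3). To our knowledge, such a classification was available only in the homogeneous settings above.
2. For analytic metrics, we show that finitely many shared eigenfunctions in general position force a common base, and hence infinitely many more. We also find the sharp growth rate that forces it (Theorem 4).
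3. Given consistent estimates of geodesic distances, we extract the whole class-specific variable in every model covered by the classification (Theorem 5). The guarantee for ELVES concerns one eigenfunction of that variable, on a product.

## 2 Problem Setting and Preliminary

The $i$-th feature is a pair $(x_i^{(1)},x_i^{(2)})$, formed by its columns in the two classes. We take the $d$ pairs to be independent with a common law $\nu$ on $\mathcal M_1\times\mathcal M_2$. Each $\mathcal M_c$ is a closed connected smooth Riemannian manifold with distance $\rho_c$. The only assumption on $\nu$ is that its marginals are the normalized volumes.

An eigenfunction with eigenvalue $\lambda$ satisfies $\Delta f=-\lambda f$. All σ-algebras are completed.

### 2.1 Structure Operators and Spectral Separation

Let $E_c$ be conditional expectation given $x^{(c)}$ on $L^2(\nu)$. The population structure operators are

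$$Q^{(c)}_t=e^{t\Delta_c}E_c,\qquad t>0. \tag{1}$$

A *shared eigenfunction* is a pair $(f,g)$ of eigenfunctions of $\mathcal M_1$ and $\mathcal M_2$, with the same eigenvalue, such that $f(x^{(1)})=g(x^{(2)})$ almost surely.

We call $\nu$ *spectrally separated* if there are orthonormal eigenbases $(f_i)$ and $(g_j)$ such that, for all $i,j$,

$$\mathbb E\big[f_i(x^{(1)})g_j(x^{(2)})\big]=0\qquad\text{or}\qquad (f_i,\pm g_j)\text{ is shared}. \tag{2}$$

When graph eigenvectors converge to eigenfunctions, as in Cheng & Wu (2022), their inner products converge to the expectations in Eq. 2. Spectral separation is therefore the limiting content of Lemma 4 and Eq. 13 of ELVES.

### 2.2 Submetries and Basic Mean Curvature

A surjection $\pi:\mathcal M\to\mathcal B$ onto a metric space is a *submetry* if

$$\rho\big(x,\pi^{-1}(b)\big)=\rho_{\mathcal B}(\pi(x),b)\qquad\text{for all }x,b. \tag{3}$$

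Thus $\pi$ is open and 1-Lipschitz, and its fibres are equidistant.

A value $b$ is *regular* if $\pi$ is a smooth Riemannian submersion over a neighbourhood of $b$. The Riemannian structure of that neighbourhood induces $\rho_{\mathcal B}$ locally, so by the Myers–Steenrod theorem it is determined by $\rho_{\mathcal B}$. Over regular values,

$$\Delta(w\circ\pi)=(\Delta_{\mathcal B}w)\circ\pi-dw(d\pi\, H), \tag{4}$$

where $H$ is the mean curvature vector of the fibres. The mean curvature is *basic* if $d\pi\,H$ is constant on each regular fibre.

We call a submetry *admissible* if every fibre is a compact smooth embedded submanifold, the regular values are dense, and the mean curvature is basic. Geometers call such maps manifold submetries with basic mean curvature. Fibres may be disconnected, and their dimension may vary. The dimension of $\mathcal B$ means that of its regular part.

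## 3 Method

Theorem 1 below shows that a spectrally separated law is supported on a fibre product

$$Z=\{(x,y):\pi_1(x)=\pi_2(y)\}$$

of two admissible submetries. This leads to a direct way of computing the latent variables.

### 3.1 The Shared Latent Variable

Eq. 3 and the triangle inequality give

$$\rho_{\mathcal B}(\pi_1(x),\pi_2(y))=\min_{(x',y')\in Z}\ \big[\rho_1(x,x')+\rho_2(y',y)\big]. \tag{5}$$

The observed features fill out $Z$, so the minimum can be taken over them.

### 3.2 Extraction of the Class-Specific Latent Variables

We use the first feature as a reference. The class-specific variable of $x^{(c)}$ will be its nearest point on the fibre through $x_1^{(c)}$. Doubling one term in Eq. 5 forces the minimizer onto that fibre.

---

**Algorithm 1** Nearest-Fibre Extraction

1. **Input:** estimates $\hat\rho_c(i,j)$ of $\rho_c(x_i^{(c)},x_j^{(c)})$ for $c=1,2$.
2. Set $\hat\rho_{\mathcal B}(i,j)=\min_l\,[\hat\rho_1(i,l)+\hat\rho_2(l,j)]$.
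3. Set $\hat\varphi^{(1)}_i=x_l^{(1)}$, where $l$ minimizes $\hat\rho_1(i,l)+2\hat\rho_2(l,1)$.
4. Set $\hat\varphi^{(2)}_i=x_l^{(2)}$, where $l$ minimizes $\hat\rho_2(i,l)+2\hat\rho_1(l,1)$.
5. **Output:** $\hat\rho_{\mathcal B}$, $\hat\varphi^{(1)}$ and $\hat\varphi^{(2)}$.

---

## 4 Theoretical Foundation

Our main result assumes no latent variables and no regularity of $\nu$.

**Theorem 1.** *In the setting of Section 2, the following are equivalent.*

*(a) The law $\nu$ is spectrally separated.*

*(b) $Q^{(1)}_sQ^{(2)}_t=Q^{(2)}_sQ^{(1)}_t$ for all $s,t>0$.*

*(c) There are admissible submetries $\pi_c:\mathcal M_c\to\mathcal B$ onto one metric space such that $\theta:=\pi_1(x^{(1)})=\pi_2(x^{(2)})$ almost surely, and $x^{(1)},x^{(2)}$ are conditionally independent given $\theta$.*

*Suppose these hold, and let $k=\dim\mathcal B$. For almost every value $b$ of $\theta$, let $F_c=\pi_c^{-1}(b)$ and let $\varphi^{(c)}$ be the point of $F_c$ nearest to $x^{(c)}$. Then*

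$$x^{(1)}=T_1(\xi,\varphi^{(1)}),\qquad x^{(2)}=T_2(\xi,\varphi^{(2)})\qquad\text{almost surely}. \tag{6}$$

*Here $\xi$ takes values in an open set $U\subset\mathbb R^k$ and generates the same σ-algebra as $\theta$. The variables $\xi,\varphi^{(1)},\varphi^{(2)}$ are independent, and $\varphi^{(c)}$ is uniform on $F_c$. Each $T_c$ is a diffeomorphism from $U\times F_c$ onto an open subset of $\mathcal M_c$ of full measure.*

Eq. 6 is the latent variable model that ELVES takes as its starting point. The product metric, however, does not follow (Section 5). A finite and approximate form of Eq. 2 gives an approximate conclusion.

**Corollary 2.** *Given $\mathcal M_1,\mathcal M_2$ and $\delta>0$, there are $\Lambda,\varepsilon>0$ with the following property. Suppose that, in some orthonormal eigenbases, every pair $f_i,g_j$ with eigenvalues at most $\Lambda$ either has absolute correlation at most $\varepsilon$, or has absolute correlation at least $1-\varepsilon$ and eigenvalues within $\varepsilon$ of each other. Then $\nu$ is within Wasserstein distance $\delta$ of a law satisfying Theorem 1(c).*

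Both statements are proved in Appendix B.5. They rest on a result about one manifold, proved in Appendix B.4.

**Theorem 3.** *Let $\mathcal M$ be a closed connected smooth Riemannian manifold, and let $\mathcal G$ be the σ-algebra generated by a measurable map $\psi$ on $\mathcal M$. The following are equivalent.*

*(a) $L^2(\mathcal G)$ is spanned by eigenfunctions of $\Delta$.*

*(b) $\mathcal G$ is generated by an admissible submetry.*

*(c) The image under $\psi$ of stationary Brownian motion on $\mathcal M$ is a Markov process.*

*In this case a continuous function is $\mathcal G$-measurable exactly when it is constant on fibres. In particular, $\mathcal G$ determines the fibres.*

Condition (a) asks for a complete set of eigenfunctions. For analytic metrics, a small part of such a set forces the rest.

**Theorem 4.** *In the setting of Section 2, let both manifolds and their metrics be real-analytic. Let $\mathcal S$ be a finite or infinite linearly independent family of shared eigenfunctions, of which $N(\lambda)$ have eigenvalue at most $\lambda$. Let $k\ge1$ be the largest number of members whose gradients are independent at a point of $\mathcal M_1$. Near such a point, all members are functions of $k$ of them, $u=(u_1,\dots,u_k)$. Assume one of the following:*

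*(i) $\limsup_{\lambda\to\infty}N(\lambda)/\lambda^{(k-1)/2}=\infty$;*

*(ii) at one such point, the Hessians with respect to $u$ of $k(k+1)/2$ further members are linearly independent.*

*Then there are admissible submetries $\pi_c:\mathcal M_c\to\mathcal B$ onto one $k$-dimensional base such that $\theta:=\pi_1(x^{(1)})=\pi_2(x^{(2)})$ almost surely, and $\theta$ generates the same σ-algebra as $\mathcal S$. Moreover, $L^2(\theta)$ has a basis of shared eigenfunctions whose counting function is of exact order $\lambda^{k/2}$.*

The proof is in Appendix B.6. Applied to all shared eigenfunctions, the theorem shows that their number is either $O(\lambda^{(k-1)/2})$ or of order $\lambda^{k/2}$. No intermediate growth occurs.

**Theorem 5.** *Let $\nu$ be spectrally separated, and suppose that the largest error of the estimates $\hat\rho_1,\hat\rho_2$ tends to zero in probability as $d\to\infty$. Define $\varphi_i^{(c)}$ by Theorem 1 with $b=\theta_1$. Then, in probability,*

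$$\max_{i,j}\big|\hat\rho_{\mathcal B}(i,j)-\rho_{\mathcal B}(\theta_i,\theta_j)\big|\to0,\qquad \frac1d\sum_{i=1}^d\rho_c\big(\hat\varphi^{(c)}_i,\varphi^{(c)}_i\big)\to0. \tag{7}$$

The proof is in Appendix B.7. For isometrically embedded manifolds, shortest paths in neighbourhood graphs of slowly shrinking radius provide the required estimates (Bernstein et al., 2000).

## 5 Examples

### 5.1 Products

The projections of $\mathcal M_a\times\mathcal M_s$ and $\mathcal M_b\times\mathcal M_s$ onto $\mathcal M_s$ are admissible. Moving to the nearest point of a fibre keeps the class-specific coordinate fixed. Algorithm 1 therefore recovers that coordinate in full, whatever its dimension.

### 5.2 The Hopf Fibration

Let $\mathcal M_1\subset\mathbb C^2$ be the 3-sphere of radius 2, with the Hopf map onto the unit 2-sphere. Let $\mathcal M_2=S^2\times S^1$, and couple the two conditionally independently over $S^2$. The fibres are geodesics, so this law is spectrally separated. Since $S^3$ is not homeomorphic to $S^2\times S^1$, Theorem 1 cannot conclude that $\mathcal M_1$ is a product.

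The lowest non-shared eigenfunctions of $\mathcal M_1$, which graph filtering targets, are the functions $\operatorname{Re}\langle z,a\rangle$. Their conditional variance given $\theta$ is $|\langle z,a\rangle|^2/2$, which is not constant. They are thus not functions of any variable independent of $\theta$. Algorithm 1 does recover such a variable.

### 5.3 Singular Fibres without Symmetry

For a family of isoparametric hypersurfaces in a sphere, the distance to a focal submanifold is an admissible submetry onto an interval. Two conditionally independent points form a spectrally separated pair. The end fibres have lower dimension, and in many of the families of Ferus et al. (1981) the fibres are not orbits of an isometry group.

### 5.4 Sharpness of Theorem 4

On the flat torus with angles $(t_1,\dots,t_{k-1},y_1,y_2)$, let $f=\cos y_1+\cos y_2$. Draw two uniform points that agree in $(t,f)$ and are conditionally independent given it. Let $\mathcal S$ consist of $f$ and an eigenbasis in $t$. Its rank is $k$, and $N(\lambda)$ has order $\lambda^{(k-1)/2}$.

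However, $|\nabla f|^2=\sin^2y_1+\sin^2y_2$ is not a function of $(t,f)$. So $(t,f)$ does not generate the σ-algebra of an admissible submetry.

## 6 Conclusion

For uniform features on closed connected manifolds, spectral separation is equivalent to conditional independence over a common admissible base. It therefore implies the existence of independent shared and class-specific latent variables, and these can be recovered from geodesic distances. Products are one case among many. For analytic metrics, the common base is already forced by finitely many shared eigenfunctions in general position.

## A Limitations

We assume uniform marginals, no boundary and no observation noise. Corollary 2 and Theorem 5 give no rates. Theorem 4 needs analytic metrics, and it yields the common base but not conditional independence. We make no claim about classification accuracy.

## B Additional Theoretical Foundation

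Below, $\mathcal M$ is a closed connected smooth Riemannian manifold of dimension $m$, with normalized volume $\mu$. We write $P_t=e^{t\Delta}$, and $\mu_F$ for the normalized volume of a compact submanifold $F$.

### B.1 Standard Facts

**(F1) Egorov's theorem** (Zworski, 2012, Chapters 14–15). Let $A_h$ be a compactly microlocalized semiclassical pseudodifferential operator with principal symbol $a(x,\zeta)$. Up to $O(h)$ in operator norm, $e^{-ih\Delta/2}A_he^{ih\Delta/2}$ is such an operator, and its principal symbol is $a$ composed with the time-one geodesic flow. For real smooth $f$,
$$A_he^{if/h}=a(x,\nabla f)e^{if/h}+O(h)\quad\text{in }L^2.$$
For $\chi\in C_c^\infty(\mathbb R)$, the operator $\chi(-h^2\Delta)$ is of this kind, with principal symbol $\chi(|\zeta|^2)$.

**(F2) Cut loci** (see Itoh & Tanaka, 2001). Let $F$ be a compact embedded submanifold of positive codimension. Consider the vectors $t\zeta$, where $0\le t<1$ and $\zeta$ is normal to $F$ with $\rho(\exp\zeta,F)=|\zeta|$. They form an open subset of the normal bundle, which $\exp$ maps diffeomorphically onto an open set of full measure. On that set, the foot point is the unique nearest point of $F$. Focal points are isolated along each normal geodesic.

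**(F3) Heat kernels.** Let $k_t$ be the heat kernel and $N$ an embedded $r$-dimensional submanifold. For $w\in C_c(N)$, extended by zero, the short-time Gaussian asymptotics give
$$(4\pi t)^{(m-r)/2}\int_Nk_t(y,z)w(z)\,d\mathrm{vol}_N(z)\to w(y)\qquad(t\to0)$$
for every $y\in\mathcal M$. A lower Ricci bound gives $\operatorname{Lip}(P_tg)\le e^{Ct}\operatorname{Lip}(g)$.

**(F4) Analytic estimates.** For each nonempty open set $O$, every linear combination $f$ of eigenfunctions with eigenvalues at most $\lambda$ satisfies $\|f\|_2\le Ce^{C\sqrt\lambda}\|f\|_{L^2(O)}$ (Jerison & Lebeau, 1999). If the metric and the function $g$ are analytic, the spectral components of $g$ satisfy $\|g_\lambda\|_2\le Ce^{-c\sqrt\lambda}$ for some $c>0$ (Seeley, 1969).

### B.2 Auxiliary Lemmas

For smooth $f$, define $\Psi_f(x)=\exp_x(\nabla f(x))$.

**Lemma 6.** *Suppose that $L^2(\mathcal G)$ is spanned by eigenfunctions, and let $E$ be conditional expectation given $\mathcal G$. Then $E$ preserves $C^\infty(\mathcal M)$. For smooth $\mathcal G$-measurable $f$ and any smooth $g$,*

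$$E(g\circ\Psi_f)=(Eg)\circ\Psi_f. \tag{8}$$

**Lemma 7.** *Let $\pi:\mathcal M\to\mathcal B$ be admissible, $b$ a regular value and $F=\pi^{-1}(b)$. For $\xi\in T_b\mathcal B=\mathbb R^k$ and $p\in F$, let $T(\xi,p)$ be the exponential of the horizontal lift of $\xi$ at $p$. There are a star-shaped open set $U\subset\mathbb R^k$ and a surjection $e:\overline U\to\mathcal B$, both determined by $\mathcal B$ and $b$, such that:*

*(i) $T(\xi,F)=\pi^{-1}(e(\xi))$ for $\xi\in\overline U$.*

*(ii) $T$ maps $U\times F$ diffeomorphically onto an open set of full measure, made of regular fibres. There, $p$ is the unique point of $F$ nearest to $T(\xi,p)$, at distance $|\xi|$.*

*(iii) In these coordinates $\mu=j(\xi)\,d\xi\otimes\mu_F$, with $j$ smooth and positive.*

**Lemma 8.** *Let the metric be analytic and fix $x_0\in\mathcal M$. A nonzero linear combination of eigenfunctions with eigenvalues at most $\lambda$ vanishes at $x_0$ to order at most $C(1+\sqrt\lambda)$.*

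### B.3 Proofs of Auxiliary Lemmas

**Proof of Lemma 6.** The projection $E$ commutes with every function of $\Delta$. It therefore preserves all Sobolev spaces, and hence $C^\infty$. It also commutes with multiplication by $e^{if/h}$, and so with the unitary operator $W_h=e^{ih\Delta/2}e^{if/h}$. In particular, $W_h1$ is $\mathcal G$-measurable. Thus

$$E\,W_h^*\,g\,W_h1=W_h^*\,(Eg)\,W_h1. \tag{9}$$

Choose $\chi\in C_c^\infty$ equal to 1 near $[0,\max|\nabla f|^2]$. By (F1), $e^{if/h}=\chi(-h^2\Delta)e^{if/h}+O(h)$. Applying (F1) to $A_h=g\,\chi(-h^2\Delta)$ gives
$$W_h^*gW_h1=g\circ\Psi_f+O(h)\quad\text{in }L^2.$$
The same holds with $Eg$ in place of $g$. Let $h\to0$ in Eq. 9. ∎

**Proof of Lemma 7.** If $k=0$, then $\mathcal B$ is a point and there is nothing to prove. Assume $k\ge1$.

Horizontal lifts of geodesics are geodesics, so $T(\xi,F)=\pi^{-1}(\exp_b\xi)$ for small $\xi$. Let $K$ be the set of $\xi$ for which some $b'\in\mathcal B$ satisfies

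$$\rho_{\mathcal B}(b,b')=|\xi|,\qquad \rho_{\mathcal B}(\exp_b(s\xi),b')\le(1-s)|\xi|\quad\text{for all small }s>0. \tag{10}$$

If $\rho(T(\xi,p),F)=|\xi|$ for one $p$, then Eq. 10 holds with $b'=\pi(T(\xi,p))$.

Conversely, assume Eq. 10. Suppose that $x=T(s\xi,p)$ and $y\in\pi^{-1}(b')$ satisfy $\rho(x,y)\le(1-s)|\xi|$. The broken geodesic from $p$ through $x$ to $y$ has length at most $|\xi|\le\rho(p,y)$. It is therefore minimizing and unbroken, so $y=T(\xi,p)$. By Eq. 3, each $p$ admits such a $y$, and each $y$ admits such a $p$. Hence $T(\xi,F)=\pi^{-1}(b')$.

Put $e(\xi)=b'$ and $U=\{t\xi:\xi\in K,\ 0\le t<1\}$. For every $p$, the set $K$ consists of the minimizing normal vectors at $p$. Thus $K=\overline U$ and $e$ is onto. Now (i) holds, and (F2) gives (ii) apart from the regularity of the fibres.

Regard $\xi$ as a function on $T(U\times F)$. By Eq. 4, the functions $\langle\nabla\xi_i,\nabla\xi_l\rangle$ and $\Delta\xi_i$ are constant on each regular fibre. Regular fibres are dense, so by continuity these functions depend on $\xi$ alone. Consequently all fibres in $T(U\times F)$ are regular, and

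$$\text{smooth functions of }\xi\text{ are closed under }\Delta\text{ and under }\langle\nabla\,\cdot\,,\nabla\,\cdot\,\rangle. \tag{11}$$

Write $\mu=j(\xi,p)\,d\xi\otimes\mu_F$, where $j(0,p)$ is constant. The gradient of $|\xi|^2/2=\rho(\cdot,F)^2/2$ is the radial field $\xi\cdot\partial_\xi$. Hence
$$\Delta(|\xi|^2/2)=k+\xi\cdot\partial_\xi\log j.$$
By Eq. 11 this is independent of $p$. Integrating along rays proves (iii). ∎

**Proof of Lemma 8.** Write $f=\sum f_\kappa$ as a sum over eigenvalues $\kappa\le\lambda$. The function $\sum\cosh(s\sqrt\kappa)f_\kappa(x)$ is harmonic on $\mathcal M\times(-1,1)$. By analytic elliptic regularity, $f$ extends holomorphically to a fixed complex coordinate ball about $x_0$, where $|f|\le Ce^{\sqrt\lambda}\|f\|_2$.

If $f$ vanishes to order $n$, the Schwarz lemma gives $|f|\le2^{-n}Ce^{\sqrt\lambda}\|f\|_2$ on the ball of half the radius. Comparing with (F4) on the real part of that ball bounds $n$. ∎

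### B.4 Proof of Theorem 3

Let $E$ be conditional expectation given $\mathcal G$.

**(a) implies (b).** As in isoparametric theory and in Mendes & Radeschi (2020), we obtain the singular fibres as constant-rank images of a regular one. Lemma 6 is what makes this possible here.

*Step 1: fibres and their measures.* Let $\mathcal A$ be the algebra of smooth $\mathcal G$-measurable functions. It is closed under $\Delta$. It is also closed under inner products of gradients, because
$$2\langle\nabla f,\nabla g\rangle=\Delta(fg)-f\Delta g-g\Delta f.$$
Define the *fibres* to be the joint level sets of $\mathcal A$, and let $\pi$ be the quotient map. By the Stone–Weierstrass theorem, $\mathcal A$ is uniformly dense in the continuous functions that are constant on fibres. It is also dense in $L^2(\mathcal G)$, so $\pi$ generates $\mathcal G$.

The operator $E$ contracts the supremum norm and preserves $C^\infty$, so it preserves continuous functions. Thus $Eg(x)=\int g\,d\mu_x$ for probability measures $\mu_x$ that depend only on the fibre of $x$. Taking $g=(f-f(x))^2$ with $f\in\mathcal A$ shows that $\mu_x$ is supported in that fibre. Lemma 6 now reads

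$$(\Psi_f)_*\mu_x=\mu_{\Psi_f(x)}\qquad(f\in\mathcal A,\ x\in\mathcal M). \tag{12}$$

In particular, $\Psi_f$ maps each fibre into a fibre.

*Step 2: fibres of maximal rank.* The *rank* at $x$ is the dimension of $\{\nabla f(x):f\in\mathcal A\}$. It is constant on fibres, since Gram determinants belong to $\mathcal A$. Let $k$ be its maximum. If $k=0$ there is a single fibre, so assume $k\ge1$.

Let $F$ be a fibre of rank $k$. Choose $u_1,\dots,u_k\in\mathcal A$ that vanish on $F$ and have orthonormal gradients at one point of $F$, hence at all of them. Near $F$, maximality of $k$ makes every member of $\mathcal A$ locally constant on the level sets of $u$. So $F$ is a compact embedded submanifold of codimension $k$. Its normal exponential map is
$$T(\xi,p)=\Psi_{\xi\cdot u}(p),\qquad \xi\in\mathbb R^k,\ p\in F,$$
and each set $T(\xi,F)$ lies in one fibre.

The value $u(T(\xi,p))$ does not depend on $p$, and its derivative at $\xi=0$ is the identity. It is therefore injective in $\xi$ on a small tube around $F$. The union of the fibres that meet the complement of this tube is compact and misses $F$. Hence $T(\xi,F)$ is an entire fibre for small $\xi$.

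Since $\langle\nabla u_i,\nabla u_l\rangle$ and $\Delta u_i$ belong to $\mathcal A$, the map $\pi$ is a Riemannian submersion with basic mean curvature near $F$. By the coarea formula and continuity, $\mu_p=\mu_F$ for $p\in F$.

*Step 3: every fibre is an image of $F$.* Every $y\in\mathcal M$ has the form $T(\xi,p)$. For any such representation, Eq. 12 gives $\mu_y=T(\xi,\cdot)_*\mu_F$. The support of this measure is $T(\xi,F)$, which contains $y$. Applying this to every point of the fibre of $y$ shows that the support is the whole fibre. So the fibres are exactly the sets $T(\xi,F)$.

The points of rank $k$ are dense. Otherwise the maximal rank on some open set would be $k'<k$. The local argument of Step 2 would then place a submanifold of dimension $m-k'$ inside a fibre. This is impossible, since the fibre is a smooth image of $F$.

By (F2), for fixed $p$ the map $T$ is a local diffeomorphism at $(\xi,p)$ for a dense set of $\xi$. Hence the set $R$ of those $\xi$ for which $T(\xi,F)$ has rank $k$ is dense in $\mathbb R^k$.

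*Step 4: equidistance.* The function $\rho(y,F)=\min\{|\xi|:y\in T(\xi,F)\}$ is constant on fibres. This holds for every fibre $F$ of rank $k$. By Step 3, any fibre $F'$ is a Hausdorff limit of such fibres, so $\rho(\cdot,F')$ is also constant on fibres. Distance between fibres is therefore a metric on the quotient, and $\pi$ is a submetry.

It remains to show that fibres of lower rank are smooth.

*Step 5: the Jacobian is constant along $F$.* Let $v(\xi,p)$ be the $(m-k)$-dimensional Jacobian of $S=T(\xi,\cdot)$ at $p$. Take $\xi\in R$ and put $F'=S(F)$. Since $S_*\mu_F=\mu_{F'}$, every open set $O\subset F$ satisfies
$$\mu_F(O)\le\mu_{F'}(S(O))\le\frac1{\operatorname{vol}F'}\int_Ov\,d\mathrm{vol}.$$
Thus $v\ge\operatorname{vol}F'/\operatorname{vol}F>0$, and $S$ is a local diffeomorphism onto $F'$.

Let $\gamma_p(t)=T(t\xi,p)$. By the Gauss lemma, $\dot\gamma_p(1)$ is orthogonal to the image of $dS$, so it is normal to $F'$. Choose functions $u'$ for $F'$ as in Step 2. The vector $\eta=\frac d{dt}u'(\gamma_p(t))|_{t=1}$ does not depend on $p$, and $\dot\gamma_p(1)=\nabla(\eta\cdot u')(S(p))$. Reversing the geodesic gives
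$$p=\Psi_{-\eta\cdot u'}(S(p)).$$
So $S$ is a diffeomorphism, and $v=\operatorname{vol}F'/\operatorname{vol}F$. Since $R$ is dense, $v(\xi,p)$ is independent of $p$ for every $\xi$.

*Step 6: constant rank.* Now let $\xi$ be arbitrary. For $w\in T_pF$, the Jacobi field $J_w(t)=d_pT(t\xi,\cdot)w$ satisfies
$$J_w(0)=w,\qquad J_w'(0)=\operatorname{Hess}(\xi\cdot u)\,w.$$
The Hessian is symmetric and the Wronskian is constant. Hence $\langle J_w',J_z\rangle=\langle J_w,J_z'\rangle$ for all $t$.

Take an orthonormal basis of $T_pF$ whose first $q$ vectors span $\ker d_pS$. The vectors $J_i'(1)$ with $i\le q$ are independent, because a nonzero Jacobi field cannot vanish together with its derivative. They are orthogonal to the independent vectors $J_l(1)$ with $l>q$. Therefore, as $t\to1$,
$$v(t\xi,p)=|J_1(t)\wedge\dots\wedge J_{m-k}(t)|=(C_p+o(1))\,|t-1|^q,\qquad C_p>0.$$
By Step 5, $q$ does not depend on $p$. So $S$ has constant rank $r=m-k-q$.

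*Step 7: the image is embedded.* Cover $F$ by finitely many open sets, each of which $S$ submerses onto an embedded $r$-dimensional manifold $N_i$. A subordinate partition of unity gives
$$S_*\mu_F=\sum_iw_i\,\mathrm{vol}_{N_i},\qquad 0\le w_i\in C_c(N_i).$$
The sets $\{w_i>0\}$ cover $F'=S(F)$. Extended by zero, each $w_i$ is upper semicontinuous.

Fix $y_0\in F'$, so that $\mu_{y_0}=S_*\mu_F$, and let $G_t(y)=\int k_t(y,z)\,d\mu_{y_0}(z)$. For smooth $g$,
$$\int gG_t\,d\mathrm{vol}=EP_tg(y_0)=P_tEg(y_0).$$
This is unchanged when $g$ is replaced by $Eg$. Hence $G_t\in\mathcal A$, and $G_t$ is constant on $F'$.

By (F3), $\sum_iw_i$ is constant on $F'$. Each $w_i|_{F'}$ is then a constant minus an upper semicontinuous function, so it is lower semicontinuous. The embedded manifolds $\{w_i>0\}$ are thus relatively open in $F'$. So $F'$ is an embedded submanifold, and $\pi$ is admissible.

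**(b) implies (a).** By Lemma 7, the union of the regular fibres has full measure. For smooth $g$, the coarea formula shows that $Eg$ is given there by the average of $g$ over the fibre, which is smooth. For any regular fibre $F$, Lemma 7(iii) gives
$$Eg(T(\xi,p))=\int_Fg(T(\xi,q))\,d\mu_F(q)\qquad(\xi\in U).$$
Hence $|Eg(x)-Eg(p)|\le\operatorname{Lip}(g)\,\rho(x,F)$ for all $p\in F$ and a dense set of $x$. Since $F$ is arbitrary, $Eg$ has a Lipschitz version on $\mathcal M$.

Let $g,g'$ be smooth, and let $w$ be a smooth function of $\xi$ with compact support in $U$. By Eq. 11, $\operatorname{div}(w\nabla Eg')$ is a function of $\xi$. Therefore
$$\int w\,\langle\nabla(g-Eg),\nabla Eg'\rangle\,d\mu=-\int(g-Eg)\operatorname{div}(w\nabla Eg')\,d\mu=0.$$
The gradients are bounded, so we may let $w$ increase to 1.

If $g,g'$ are eigenfunctions with eigenvalues $\lambda,\lambda'$, Green's formula now gives
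$$\lambda\langle g,Eg'\rangle=\int\langle\nabla Eg,\nabla Eg'\rangle\,d\mu=\lambda'\langle Eg,g'\rangle.$$
Thus $\langle Eg,g'\rangle=0$ when $\lambda\ne\lambda'$. So $E$ preserves every eigenspace, which proves (a).

A continuous $\mathcal G$-measurable function equals its fibre average on regular fibres, so it is constant on them. Every fibre is a Hausdorff limit of regular fibres. This proves the last assertion of the theorem.

**(a) is equivalent to (c).** This is the classical argument for reversible chains (cf. Burke & Rosenblatt, 1958). Under (a), $P_t$ preserves $L^2(\mathcal G)$, so the image process is Markov. Under (c), the Chapman–Kolmogorov equation reads $EP_{2t}E=(EP_tE)^2$. This says that $A^*A=0$ for $A=(I-E)P_tE$. So $P_t$ preserves $L^2(\mathcal G)$, which gives (a). ∎

### B.5 Proofs of Theorem 1 and Corollary 2

**Lemma 9.** *Let $\mathcal G$ be a σ-algebra on $(\mathcal M_1\times\mathcal M_2,\nu)$ such that $L^2(\mathcal G)$ has an orthonormal basis of shared eigenfunctions $(f_n,g_n)$. Then there are admissible submetries $\pi_1,\pi_2$ onto one metric space such that $\pi_1(x^{(1)})=\pi_2(x^{(2)})$ almost surely, and this variable generates $\mathcal G$.*

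*Proof.* We may regard $\mathcal G$ as a σ-algebra on either manifold. Theorem 3 gives admissible submetries $\pi_c$ and algebras $\mathcal A_c$. The members of $\mathcal A_1$ and $\mathcal A_2$ are the series $\sum\alpha_nf_n$ and $\sum\alpha_ng_n$ with $\sum\lambda_n^q\alpha_n^2<\infty$ for all $q$. These series converge smoothly.

Hence the fibres of $\pi_1,\pi_2$ are those of the continuous maps $\Phi_1=(f_n)_n$ and $\Phi_2=(g_n)_n$. The two maps have the same law, and the image of each is the support of that law. This identifies both bases with one compact space $\mathcal B$, and $\pi_1(x^{(1)})=\pi_2(x^{(2)})$ almost surely.

Under this identification $\mathcal A_1=\mathcal A_2$. The two Laplacians agree on this algebra, because the eigenvalues agree. So do the functions $|\nabla w|^2=\frac12\Delta(w^2)-w\Delta w$.

Finally, each quotient distance equals
$$\sup\{w(b)-w(b'):w\in\mathcal A_c,\ |\nabla w|\le1\}.$$
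The supremum is at most the distance by Eq. 3. For the reverse inequality, take $w=e^{-Ct}P_t\,\rho_c(\cdot,\pi_c^{-1}(b'))$, use (F3), and let $t\to0$. The two distances therefore coincide. ∎

**(a) is equivalent to (b).** Under (a), both sides of (b) multiply each shared eigenfunction by $e^{-(s+t)\lambda}$ and vanish on the orthogonal complement of their span.

Under (b), the compact self-adjoint operators $Q_1^{(1)}$ and $Q_1^{(2)}$ commute, so they have a joint orthonormal eigenbasis. Its members outside $\ker Q_1^{(c)}$ form an eigenbasis of $\mathcal M_c$. If a member belongs to both bases, with eigenvalues $\lambda$ and $\lambda'$, then (b) gives $s\lambda+t\lambda'=s\lambda'+t\lambda$ for all $s,t$. Hence $\lambda=\lambda'$, and (a) holds.

**(a) implies (c).** By Eq. 2, $E_1E_2$ is the orthogonal projection onto the closed span of the shared eigenfunctions. This span is the intersection of the ranges of $E_1$ and $E_2$. It therefore equals $L^2(\mathcal G)$ for $\mathcal G=\sigma(x^{(1)})\cap\sigma(x^{(2)})$. The identity $E_1E_2=\mathbb E[\,\cdot\mid\mathcal G]$ is conditional independence given $\mathcal G$. Lemma 9 supplies the submetries.

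**(c) implies (a).** By Theorem 3, $L^2(\theta)$ is spanned by eigenfunctions of either manifold. Let $f\circ\pi_1$ and $g\circ\pi_2$ be such eigenfunctions, with eigenvalues $\lambda$ and $\lambda'$. Both $f$ and $g$ are Lipschitz on $\mathcal B$. Almost every value of $\theta$ is regular for both maps, and the two Riemannian structures agree there. Green's formula on each manifold gives
$$\lambda\,\mathbb E[f(\theta)g(\theta)]=\mathbb E\big[\langle\nabla f,\nabla g\rangle(\theta)\big]=\lambda'\,\mathbb E[f(\theta)g(\theta)].$$
So the two eigenspace decompositions of $L^2(\theta)$ coincide.

Choose a common eigenbasis of $L^2(\theta)$ and complete it to an eigenbasis on each manifold. The added functions have conditional mean zero given $\theta$. By conditional independence, they are orthogonal to all functions of the other class. This is Eq. 2.

**The latent variables.** Let $b$ be regular for both maps. Lemma 7 gives the same $U$ and $e$ for both, and $e$ is injective on $U$ by parts (i) and (ii). Almost surely $\theta\in e(U)$, so we may put $\xi=(e|_U)^{-1}(\theta)$. This gives Eq. 6.

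Given $\xi$, each $\varphi^{(c)}$ has law $\mu_{F_c}$ by Lemma 7(iii), and the two are conditionally independent. Hence $\xi,\varphi^{(1)},\varphi^{(2)}$ are independent. ∎

**Proof of Corollary 2.** Otherwise there are counterexamples $\nu_n$ with $\Lambda=n$ and $\varepsilon=1/n$. Eigenspaces are finite-dimensional. Along a subsequence, $\nu_n$ therefore converges weakly and each basis function converges uniformly. The limiting bases satisfy Eq. 2 for the limiting law, so that law satisfies Theorem 1(c). On a compact space, weak convergence implies Wasserstein convergence. This is a contradiction. ∎

### B.6 Proof of Theorem 4

Regard each shared eigenfunction as one eigenfunction on the disjoint union $\mathcal N=\mathcal M_1\sqcup\mathcal M_2$, with the average of the two normalized volumes. Let $\Phi$ be the map whose coordinates are the members of $\mathcal S$. It has the same law on both components.

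*Step 1: charts.* On a connected analytic manifold, a tuple of analytic functions with independent gradients at one point has them almost everywhere. Its law is then absolutely continuous. If the gradients are nowhere independent, its law is singular by Sard's theorem. So the same tuples are independent on both components.

Let $a_{il}=\langle\nabla u_i,\nabla u_l\rangle$. The set $W=\{\det a\ne0\}$ is open, dense and of full measure in $\mathcal N$. Cover it by countably many analytic charts $D_\alpha\times Y_\alpha$ with coordinates $(u,y)$, where both factors are balls. By maximality of $k$, we have $\Phi=\Phi_\alpha(u)$ in each chart. If $\lambda_i$ is the eigenvalue of $u_i$, then

$$\Delta(w\circ u)=\sum_{i,l}a^\alpha_{il}(u,y)\,\partial_i\partial_lw-\sum_i\lambda_iu_i\,\partial_iw. \tag{13}$$

*Step 2: (i) implies (ii).* We count jets, as in the classical Poincaré–Siegel argument. Suppose that in some chart the Hessians of the members of $\mathcal S$ span the symmetric matrices at no point. Near a point $u^0$ where their span has maximal dimension, there is a nonzero analytic symmetric matrix $\beta(u)$ such that
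$$\sum_{i,l}\beta_{il}(u)\,\partial_i\partial_lf=0\qquad\text{for all }f\in\operatorname{span}\mathcal S.$$
After a rotation of coordinates, $\beta_{11}(u^0)\ne0$.

Solve this equation for $\partial_1^2f$ and differentiate repeatedly. All derivatives of $f$ at $u^0$ of order at most $n$ are then determined by those of order at most $n$ that contain $\partial_1$ at most once. There are at most $2(n+1)^{k-1}$ of these.

Take $n=\lceil C(1+\sqrt\lambda)\rceil$, and let $f$ involve only eigenvalues at most $\lambda$. If these derivatives vanish, Lemma 8 shows that $f$ vanishes on one component, and hence on both. Thus $N(\lambda)=O(\lambda^{(k-1)/2})$, contrary to (i). From now on we assume (ii).

*Step 3: the coefficients in Eq. 13 agree.* Call two charts $\alpha,\alpha'$ *linked* if $D_\alpha\cap D_{\alpha'}$ is nonempty and $\Phi_\alpha=\Phi_{\alpha'}$ on it. Each chart is linked to itself. If two charts are not linked, analyticity shows that $\{\Phi_\alpha=\Phi_{\alpha'}\}$ is a null set.

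Delete from $W$ the preimages under $u$ of these countably many null sets. This leaves a Borel set $W'$ of full measure, in which points with equal $\Phi$ lie only in linked charts. Since $\Phi(x^{(1)})=\Phi(x^{(2)})$ almost surely, some chart of $\mathcal M_1$ is linked to a chart of $\mathcal M_2$.

Let $J$ be the determinant formed from the Hessians in (ii). On $W$, the derivative $\partial_i$ of a function of $u$ is computed by the vector field $\sum_l(a^{-1})_{il}\nabla u_l$. So $(\det a)^qJ$ extends analytically to $\mathcal N$ for some $q$. It is not identically zero on $\mathcal M_1$ by (ii), and therefore not on $\mathcal M_2$, because of the linked pair. Thus $J\ne0$ on a dense subset of every $D_\alpha$.

For linked charts, subtract the two eigenvalue equations given by Eq. 13. This yields
$$\sum_{i,l}\big(a_{il}^\alpha(u,y)-a_{il}^{\alpha'}(u,y')\big)\,\partial_i\partial_lf(u)=0\qquad(f\in\mathcal S).$$
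The Hessians span the symmetric matrices wherever $J\neq0$. By continuity,

$$a^\alpha(u,y)=a^{\alpha'}(u,y')\qquad\text{for all }u\in D_\alpha\cap D_{\alpha'}\text{ and all }y,y'. \tag{14}$$

*Step 4: invariance under $\Delta$.* Let $g$ be analytic on $\mathcal N$ and equal to $\psi(\Phi)$ almost everywhere, for some measurable $\psi$. By Fubini's theorem and continuity, $g$ is a function of $u$ in each chart. It is the same function in linked charts, on the intersection of their domains.

By Eqs. 13 and 14, $\Delta g$ is constant on the fibres of $\Phi|_{W'}$. A Borel function that is constant on the fibres of a Borel map between standard Borel spaces is a measurable function of that map. So $\Delta g$ is again analytic and $\sigma(\Phi)$-measurable. By induction, so is every $\Delta^ng$.

*Step 5: completeness.* Let $w$ be orthogonal to $L^2(\sigma(\Phi))$, and consider
$$\phi(t)=\sum_\lambda\cos(t\sqrt\lambda)\,\langle g_\lambda,w\rangle.$$
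By (F4) and Weyl's law, $\phi$ is holomorphic in a strip about the real axis. Its odd derivatives at 0 vanish, and its even derivatives there are $\langle\Delta^ng,w\rangle=0$. So $\phi\equiv0$, and every coefficient $\langle g_\lambda,w\rangle$ vanishes. Each $g_\lambda$ is therefore $\sigma(\Phi)$-measurable.

Polynomials in the members of $\mathcal S$ are analytic and dense in $L^2(\sigma(\Phi))$. This space is thus spanned by eigenfunctions of $\mathcal N$. Each of them is a function of $\Phi$, so it is a shared eigenfunction. Lemma 9 now gives the submetries and the common base.

As in Step 4, all smooth $\sigma(\Phi)$-measurable functions are functions of $u$ in each chart. So the base has dimension $k$. Lemma 8 and a count of all jets in $k$ variables bound the counting function above by $C\lambda^{k/2}$ for large $\lambda$. For the lower bound, use functions supported over a small coordinate ball of regular values. Their Rayleigh quotients are comparable to Euclidean ones, so the min–max principle gives at least $c\lambda^{k/2}$ eigenvalues below $\lambda$, for large $\lambda$. ∎

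### B.7 Proof of Theorem 5

By Lemma 7(i),
$$Z=\{(T_1(\xi,p),T_2(\xi,q)):\xi\in\overline U,\ p\in F_1,\ q\in F_2\}.$$
By Eq. 6 and Lemma 7(iii), this set is the support of $\nu$. So the covering radius $\delta_d$ of the features in $Z$, for the maximum of the two distances, tends to zero almost surely.

Let $\varepsilon_d$ be the largest error of the distance estimates. Eq. 5 bounds the first quantity in Eq. 7 by $2\delta_d+2\varepsilon_d$.

Condition on the first feature. Almost surely $b=\theta_1$ is regular for both maps. For $x\in\mathcal M_1$, define on $Z$
$$L_x(x',y')=\rho_1(x,x')+2\rho_2(y',x_1^{(2)}).$$
By Eq. 5,
$$L_x(x',y')\ge\rho_1(x,F_1)+\rho_2(y',x_1^{(2)}).$$
The minimizers are therefore the pairs $(x',x_1^{(2)})$ in which $x'$ is a point of $F_1$ nearest to $x$. For almost every $x$ this point $\varphi^{(1)}(x)$ is unique.

Let $\omega(x,\eta)$ be the largest value of $\rho_1(x',\varphi^{(1)}(x))$ over pairs in $Z$ with $L_x\le\min L_x+\eta$. It is bounded. By compactness, it decreases to zero with $\eta$ for almost every $x$.

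The feature chosen in step 3 of Algorithm 1 minimizes $L_{x_i^{(1)}}$ up to an error of $3\delta_d+6\varepsilon_d$. For fixed $\eta>0$, with probability tending to one,
$$\frac1d\sum_i\rho_1\big(\hat\varphi_i^{(1)},\varphi_i^{(1)}\big)\le\frac1d\sum_i\omega\big(x_i^{(1)},\eta\big).$$
By the law of large numbers, the right side converges to the mean of $\omega(\cdot,\eta)$ over $\mathcal M_1$. This mean tends to zero with $\eta$ by dominated convergence. The argument for class 2 is symmetric. ∎
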